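# THE PRICE OF LOG-CONCAVITY IN PRIVATE SELECTION

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to select privately is to add noise to a score vector and publish the vertex of a polytope that maximizes the noisy scores. For log-concave noise, the exact pure privacy of this mechanism is known on every polytope. We show that the restriction to log-concave noise can raise the regret from logarithmic to linear in the dimension. When the options are none, one or all of $n$ items, every private log-concave noise has worst-case regret $\Omega(n\Delta/\varepsilon)$, while an explicit mixture has the optimal regret $\Theta(\Delta\log n/\varepsilon)$. No polytope has a gap of larger order, and the maximum subarray problem has nearly the same one. On 0/1 polytopes of dimension $m$ with polynomially many vertices, the worst-case rates are $m$ for log-concave noise, $\sqrt m$ up to a logarithmic factor for arbitrary noise, and $\log m$ for arbitrary mechanisms. The simplex has no gap: at high privacy, permute-and-flip has the least scale-averaged regret among all unbiased noises, at every score vector with a unique winner.

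## 1 Introduction

Pure differential privacy is usually obtained from log-concave noise. Laplace and $K$-norm noise release a vector (Hardt & Talwar, 2010). Gumbel and exponential noise, followed by an argmax, give the exponential mechanism and permute-and-flip (McSherry & Talwar, 2007; McKenna & Sheldon, 2020; Ding et al., 2021). For release at $\varepsilon\le1$ little is lost by this habit: when the error is measured in the norm that defines adjacency, a packing argument shows that $K$-norm noise is optimal up to a constant factor.

Anonymous (2027) computed the exact privacy of selection with log-concave noise. On every polytope it is determined by one convex set, the privacy body, which records the decay rates of the tails of the noise. That paper treats the design of a noise as the choice of a body, and it finds minimax-optimal log-concave noise on both readouts whose regret it computes, selection with abstention and assignment. This suggests that the search for an accurate noise never has to leave the class. *Can a noise that is not log-concave select more accurately than every noise that is, and by how much?*

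### 1.1 Our Results

It can, and by the largest factor possible. Write $R_{\rm all}\le R_{\rm add}\le R_{\rm lc}$ for the least worst-case regret, in units of $\Delta/\varepsilon$, of arbitrary private mechanisms, of additive noise, and of log-concave additive noise. In dimension $m$ all three lie between $\Omega(\log m)$ and $m$ (Proposition 1). We prove the following orders.

| Readout | $R_{\rm all}$ | $R_{\rm add}$ | $R_{\rm lc}$ |
|---|---|---|---|
| $P_{n,L}=\operatorname{conv}\{0,e_1,\dots,e_n,\frac Ln\mathbf 1\}$ | $\log n$ | $\min\{n,\log(nL)\}$ | $\min\{n,L+\log n\}$ |
| Maximum subarray of length $n$ | $\log n$ | $O(\log^2n)$ | $n$ |
| Worst 0/1 polytope with $m^{O(1)}$ vertices | $\log m$ | $\sqrt m$, up to a factor $\log m$ | $m$ |

The polytope $P_{n,L}$ is selection with abstention and one more option, a bundle worth $L$ times the average score. Log-concave noise pays $L$ for that vertex, arbitrary noise pays $\log L$, and the exponential mechanism pays nothing (Theorem 1). At $L=n$ the options are none, one or all of the items, and no log-concave noise improves on the order obtained by releasing every score. The same failure occurs for the maximum subarray problem (Theorem 2). After a change of coordinates, both theorems also hold when each score has bounded sensitivity.

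The better noise has a bounded part whose coordinates sum to zero, so that the bundle does not see it. We show that such a part can protect the option to abstain whenever abstaining is not very unlikely. A rare jump protects it at all other score vectors. Under a log-concave density the tail supplied by the jump cannot be rare, and this gives the lower bound. Rare jumps also give the bound $O(\sqrt m\log N)$ on every 0/1 polytope with $N$ vertices, and no noise avoids the factor $\sqrt m$ in general (Theorem 3).

The polytope $P_{n,L}$ has one vertex more than a simplex, and that vertex is needed. On the simplex, exponential noise minimizes the expected noisy maximum at all score vectors simultaneously (Theorem 4). This is exact among unbiased log-concave noises, correlated or not. It holds against all other unbiased noises after $\varepsilon$ is replaced by $e^\varepsilon-1$.

### 1.2 Related Work

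The closest work is Anonymous (2027), whose model we keep, apart from log-concavity. Other noise has been studied for release. Staircase noise is optimal for one real query, with a gain that disappears as $\varepsilon\to0$ (Geng & Viswanath, 2016). Gaussian mixtures and modified radial laws improve release under approximate privacy (Liu et al., 2026; Wei et al., 2026). We know of no earlier separation in order between log-concave and arbitrary noise for selection at high privacy.

Two of our tools have precedents. Shifting the noise in a direction that favors the winner is the usual proof for report noisy max (Dwork & Roth, 2014), and it underlies the mechanisms of Neel et al. (2019) and Chandra et al. (2024). A rare mixture component is a known means of turning approximate privacy into pure privacy; Lin et al. (2025) use one in post-processing. Outputting a uniform vertex with fixed probability has unbounded regret on unbounded scores, so Lemma 2 builds the rare event into the noise instead.

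Neel et al. (2019) also prove a barrier for perturbed empirical risk minimizers, from a lower bound on the running time of oracle algorithms. Our lower bounds concern linear perturbations only, but they hold on explicit polytopes and place no limit on computation.

McKenna & Sheldon (2020) show that permute-and-flip dominates the exponential mechanism. They also show that it minimizes the total error over a bounded lattice of scores, among regular mechanisms, when $\varepsilon\ge\log\frac{3+\sqrt5}2$, and they ask about other ways of averaging. Theorem 4 compares it with additive noises only, along each ray of real score vectors separately, and is sharpest for small $\varepsilon$. The equality case in its proof is an integrated form of their recurrence.

## 2 Preliminaries

Let $Q\subset\mathbb R^m$ be a full-dimensional polytope with $N$ vertices and support function $h_Q(y)=\max_{x\in Q}\langle y,x\rangle$. The *range* $\|d\|=h_Q(d)+h_Q(-d)$ is a norm. Under *score-range adjacency*, $w$ and $w'$ are adjacent when $\|w-w'\|\le\Delta$.

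A selection mechanism $M$ maps a score vector to a random vertex. It is *private* if $\Pr[M(w)=v]\le e^\varepsilon\Pr[M(w')=v]$ for all adjacent $w,w'$ and all $v$. Its regret is $\operatorname{Regret}(M,w)=h_Q(w)-\mathbb E\langle w,M(w)\rangle$.

**Definition 1 (Three minimax regrets).** A *noise* is any random vector $Z$ with a density, and $M_Z(w)$ is the vertex that maximizes $\langle w+Z,\cdot\rangle$. The numbers $R_{\rm all}(Q)$, $R_{\rm add}(Q)$ and $R_{\rm lc}(Q)$ are the infima of $\frac\varepsilon\Delta\sup_w\operatorname{Regret}(M,w)$ over private mechanisms, over private mechanisms $M_Z$, and over private mechanisms $M_Z$ with $Z$ log-concave.

Throughout, $0<\varepsilon\le1$ and all implied constants are universal. The three numbers do not depend on $\Delta$, so outside Theorem 4 we rescale to $\Delta=\varepsilon$. Chaining adjacent steps then gives, for every private $M$ and every set $A$ of vertices,
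$$\Pr[M(w')\in A]\ \ge\ e^{-\|w-w'\|-1}\Pr[M(w)\in A].\tag{1}$$

**Proposition 1.** *Every $Q$ satisfies $\Omega(\log(m+1))\le R_{\rm all}(Q)\le\log N$ and $R_{\rm lc}(Q)\le m$.*

The upper bounds are the standard ones for the exponential mechanism and for $K$-norm noise. For the lower bound, the output at $w=0$ has variance at most $1/m$ along some direction of range one, and privacy limits how quickly its mass can move in that direction (Appendix A).

## 3 Floors

Let $C_v$ be the normal cone of $Q$ at the vertex $v$, the closed cone of score vectors at which $v$ is optimal. A *certificate* of $v$ is a vector $a$ with $a+d\in C_v$ whenever $\|d\|\le1$. It suffices that $\langle a,v-x\rangle\ge1$ for every other vertex $x$.

**Definition 2 (Protection and width).** A random vector $Y$, with or without a density, *protects $v$ at rate $\lambda$* if $p(w)=\Pr[w+Y\in C_v]$ satisfies $p(w+d)\ge e^{-\lambda\|d\|}p(w)$ for all $w,d$. The *width* of an integrable $Y$ is $G(Y)=\mathbb E\,h_Q(Y)+h_Q(-\mathbb EY)$.

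The width is subadditive, and $G(Ta)=\|a\|\,\mathbb ET$ for a random scalar $T\ge0$. A private noise can be assembled one vertex at a time.

**Lemma 1 (Assembly).** *(a) If $a$ is a certificate of $v$ and $E$ is a standard exponential variable, then $Ea$ protects $v$ at rate $1$.*

*(b) Let a noise $Z$ be a sum of independent integrable vectors, and let each vertex be protected at rate $\lambda$ by the sum of some of them. Then $R_{\rm add}(Q)\le\lambda G(Z)$. If $Z$ is log-concave, then $R_{\rm lc}(Q)\le\lambda G(Z)$.*

A long certificate is expensive if it is added on every run. When another summand protects the vertex up to a small error, the certificate is needed only rarely.

**Lemma 2 (Floor).** *Let $a$ be a certificate of $v$, and let $r(w)$ be the distance from $w$ to $C_v$ in the range norm. Let $b\ge1$, $\mathbb E\|Y\|\le b$ and $0<\delta\le1/e$. Suppose that $p(w)=\Pr[w+Y\in C_v]$ satisfies*
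$$p(w+d)\ \ge\ p(w)-\lambda\|d\|\,\big(p(w)+\delta e^{-r(w)/b}\big)\qquad\text{for all }w\text{ and }\|d\|\le1.\tag{2}$$
*Let $J$ be independent of $Y$, equal to $bEa$ with probability $e\delta$ and to $0$ otherwise. Then $Y+J$ protects $v$ at rate $\lambda+1$, and $G(J)=e\delta b\|a\|$.*

The jump $J$ gives $v$ a minimum probability of winning, which varies slowly with $w$ and dominates the error term (Appendix B.1).

For an option to abstain, $C_v$ is the negative orthant. Its natural certificate $-\mathbf 1$ changes the sum of the scores by $n$. The main construction protects the orthant, up to an exponentially small error, without changing that sum at all.

**Lemma 3 (Zero-sum noise for the orthant).** *Let $\ell\ge2$ be an integer, and partition $[n]$ into blocks of at least $\ell+1$ elements. Let $S$ have density proportional to $e^s$ on $[\ell,2\ell]$. For each block $B$ let $U^B$ be uniform on the probability simplex in $\mathbb R^B$, with all these variables independent, and put*
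$$Y_i=S\,(1-|B|\,U^B_i),\qquad i\in B.$$
*Then $\mathbb EY=0$, every block of $Y$ sums to zero, and $Y_i\le2\ell$. Moreover $p(w)=\Pr[w+Y\le0]$ satisfies*
$$p(w+t\mathbf 1)\ \ge\ p(w)-5t\,\big(p(w)+e^{-\ell}\big)\qquad\text{for all }w\text{ and }0\le t\le1.$$

No translation within the zero-sum hyperplane compensates for the shift $t\mathbf 1$, so the proof changes the scale instead. Given $S$, the event says that each $U^B$ lies in a smaller simplex. Lowering $S$ by $t$ while raising the scores by $t$ nearly preserves the volumes of these simplices, unless the event has probability below $e^{-\ell}$ (Appendix B.2).

## 4 Bundles and Subarrays

For $n\ge2$ and $L\ge2$, put $x_L=\frac Ln\mathbf 1$ and $P_{n,L}=\operatorname{conv}\{0,e_1,\dots,e_n,x_L\}$.

**Theorem 1 (One vertex beyond the simplex).** *For all $n\ge2$ and $L\ge2$,*
$$R_{\rm all}(P_{n,L})=\Theta(\log n),\quad R_{\rm add}(P_{n,L})=\Theta\big(\min\{n,\log(nL)\}\big),\quad R_{\rm lc}(P_{n,L})=\Theta\big(\min\{n,L+\log n\}\big).$$

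At $L=n$ the ratio $R_{\rm lc}/R_{\rm add}$ has order $n/\log n$, and at $L=e^n$ so does $R_{\rm add}/R_{\rm all}$. By Proposition 1 neither ratio can have larger order.

The candidates and the bundle have short certificates, and Lemmas 2 and 3 protect the vertex $0$. For the lower bounds, a private mechanism of regret $R$ abstains with probability at least $e^{-O(R)}$ at exponentially many score vectors. One draw of the noise serves only an exponentially small fraction of them, unless it lowers the bundle by order $RL$. The regret bound makes the probability of that event at most $1/L$, and log-concavity reduces it to $e^{-L}$ (Appendix C).

The maximum subarray problem asks for the interval of $[n]$, possibly empty, with the largest total score. Its polytope $I_n$ is the convex hull of $0$ and the indicator vectors of the intervals.

**Theorem 2 (Maximum subarray).** *For $n\ge2$, $R_{\rm all}(I_n)=\Theta(\log n)$ and $R_{\rm add}(I_n)=O(\log^2n)$, while $R_{\rm lc}(I_n)=\Theta(n)$.*

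Here the whole array plays the part of the bundle. Blocks of logarithmic length in Lemma 3 keep the noise small on every interval.

Neither separation is special to score-range adjacency. The affine map that fixes each $e_i$ and sends $0$ to $\frac{1+\theta}n\mathbf 1$, with $\theta=1/(L-1)$, sends $x_L$ to $0$. The options become the candidates, abstention, and the average candidate with a bonus factor $1+\theta$. On this copy of $P_{n,L}$ we have $\|d\|_\infty\le\|d\|\le3\|d\|_\infty$. On $I_n$, the prefix sums $y$ of $w$ satisfy $\|y\|_\infty\le\|w\|\le4\|y\|_\infty$, and the task is to report the largest rise of the series $y$ or that there is none. In these coordinates both theorems hold when every score may move by $\Delta$.

## 5 Zero-One Polytopes and the Simplex

Let $\kappa(Q)$ be the least $\kappa\ge1$ such that every vertex has a certificate of range at most $\kappa$.

**Theorem 3 (The square-root law).** *(a) Every $Q$ satisfies $R_{\rm add}(Q)=O\big(\sqrt{m\log N\,\log(N\kappa(Q))}\big)$. If the vertices lie in $\{0,1\}^m$, then $R_{\rm add}(Q)=O(\sqrt m\log N)$.*

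*(b) For every power of two $m\ge8$, some 0/1 polytope in $\mathbb R^m$ with at most $2m^2$ vertices has $R_{\rm all}=\Theta(\log m)$, $R_{\rm add}=\Omega(\sqrt m)$ and $R_{\rm lc}=\Theta(m)$.*

Part (a) adds one floor per vertex to Gaussian noise, which alone has no finite pure privacy. Part (b) uses the singletons together with the sets given by a Hadamard matrix. Privacy requires noise of constant size on each singleton, and Parseval's identity then puts noise of order $\sqrt m$ on one of the sets (Appendix D.1).

On the simplex $\operatorname{conv}\{e_1,\dots,e_n\}$ we take scores and noise in $\mathbb R^n$, with $\|d\|=\max_id_i-\min_id_i$. Independent exponential noise of rate $\lambda$ gives permute-and-flip, with privacy parameter $\lambda\Delta$.

**Theorem 4 (The least noise on the simplex).** *Let $M_Z$ be private on the simplex, where the coordinates of $Z$ are integrable with a common mean. Put $\lambda=\varepsilon/\Delta$ if $Z$ is log-concave, and $\lambda=(e^\varepsilon-1)/\Delta$ otherwise. Let $Z^*$ have iid exponential coordinates of rate $\lambda$. Then for every $w$,*
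$$\mathbb E\max_i\,(w_i+Z_i-\mathbb EZ_i)\ \ge\ \mathbb E\max_i\,(w_i+Z^*_i-\mathbb EZ^*_i).$$
*For every $w$ with a unique largest coordinate,*
$$\int_1^\infty\operatorname{Regret}(M_Z,tw)\,\frac{dt}t\ \ge\ \int_1^\infty\operatorname{Regret}(M_{Z^*},tw)\,\frac{dt}t.$$

Privacy forces each candidate to add at least $1/\lambda$ times its winning probability to the expected maximum. Exponential noise adds exactly this amount for every candidate that is not the sole leader. An induction on the set of candidates compares the two (Appendix D.2).

## 6 Discussion

Outside the log-concave class, the privacy body does not determine privacy. The noise built for Theorem 1 has the same body for every positive probability of the jump. As that probability tends to zero its privacy loss tends to infinity, because without the jump the mechanism never abstains when the scores have positive sum. The weight of a tail thus matters along with its decay rate, and Theorem 1 measures what is gained by choosing the two separately.

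The orders in Theorem 1 are tight. The value of $R_{\rm add}$ in Theorems 2 and 3(b) is determined only up to a logarithmic factor. We have not optimized constants, and we do not have a formula for $R_{\rm add}$ on an arbitrary polytope.

## A Classical Facts and Proposition 1

We use two classical results. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence a surjective linear image of a log-concave noise $Z$ is a log-concave noise, and $w\mapsto\Pr[w+Z\in C]$ is log-concave for convex $C$. Every norm on $\mathbb R^m$ satisfies $|d|\le\|d\|\le\sqrt m\,|d|$ for some Euclidean norm $|\cdot|$ (John, 1948).

*Proof of Proposition 1.* The mechanism with $\Pr[x]\propto e^{\langle w,x\rangle}$ is private. Its expected score is $\log\sum_xe^{\langle w,x\rangle}$ minus its entropy, which is at least $h_Q(w)-\log N$. The noise with density proportional to $e^{-\|z\|}$ is log-concave and makes $w+Z$ itself private. Its regret is at most $\mathbb E\|Z\|=m$.

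Let $M$ be private, and let $M(0)$ have mean $c$ and covariance $\Sigma$. There is a $d\ne0$ with $d^\top\Sigma d\le\|d\|^2/m$. If $\Sigma$ is singular, take $d$ in its kernel. Otherwise $q=(x-c)^\top\Sigma^{-1}(x-c)$ has mean $m$ over $x=M(0)$, so some vertex $x$ has $q\ge m$. Then $d=\Sigma^{-1}(x-c)$ has $d^\top\Sigma d=q$ and $\|d\|\ge\langle d,x-c\rangle=q$.

Normalize $\|d\|=1$, and choose its sign so that $h_Q(d)-\langle d,c\rangle\ge\frac12$. Let $A$ be the set of vertices with $\langle d,x\rangle>h_Q(d)-\frac14$. Cantelli's inequality gives $\Pr[M(0)\in A]\le16/(m+16)$. By (1), $\Pr[M(d)\notin A]\ge e^{-2}/17$, so the regret at $d$ is at least $e^{-2}/68$. If $t=\log(m/32)-1$ is positive, (1) also gives $\Pr[M(td)\in A]\le\frac12$, so the regret at $td$ is at least $t/8$. □

## B Proofs for Section 3

### B.1 Assembly and Floors

For a certificate $a$ of $v$, put $\rho(w)=\min\{t\ge0:w+ta\in C_v\}$. The convex cone $C_v$ contains $a$, and it contains $\|d\|a+d$ for every $d$. Therefore, for $t\ge0$, we have $w+ta\in C_v$ exactly when $t\ge\rho(w)$, and
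$$\rho(w+d)\le\rho(w)+\|d\|,\qquad\rho(w)\le r(w).\tag{3}$$

*Proof of Lemma 1.* (a) We have $\Pr[w+Ea\in C_v]=e^{-\rho(w)}$, and (3) applies.

(b) Adding an independent vector $Y'$ replaces $p(w)$ by $\mathbb E\,p(w+Y')$, which preserves protection. So $Z$ protects every vertex at rate $\lambda$, and $\lambda Z$ does so at rate $1$. Ties have probability zero and $\Delta=\varepsilon$, so $M_{\lambda Z}$ is private. If $x^*$ is optimal for $w$ and $\hat x$ is the output, then $\langle w,x^*-\hat x\rangle\le\lambda\langle Z,\hat x-x^*\rangle$. The expectation of the right side is at most $\lambda G(Z)$. □

*Proof of Lemma 2.* Put $\eta=e\delta$. Then
$$F(w):=\Pr[w+Y+J\in C_v]=(1-\eta)p(w)+\eta q(w),\qquad q(w)=\mathbb E\,e^{-\rho(w+Y)/b}.$$
By (3) and Jensen's inequality, $\eta q(w)\ge\eta e^{-(r(w)+\mathbb E\|Y\|)/b}\ge\delta e^{-r(w)/b}$. For $t=\|d\|\le1$, hypothesis (2) therefore gives
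$$(1-\eta)p(w+d)\ge(1-\eta)p(w)-\lambda tF(w).$$
By (3) and $b\ge1$, also $q(w+d)\ge(1-t)q(w)$. Together these give $F(w+d)\ge(1-(\lambda+1)t)F(w)$. Splitting an arbitrary $d$ into $j$ equal steps and letting $j\to\infty$ yields $F(w+d)\ge e^{-(\lambda+1)\|d\|}F(w)$. Finally $J=Ta$ with $T\ge0$ and $\mathbb ET=e\delta b$, which gives its width. □

### B.2 The Orthant

*Proof of Lemma 3.* The first three properties follow from $\mathbb EU^B_i=1/|B|$, $\sum_iU_i^B=1$ and $U^B\ge0$.

A uniform point $U$ of the probability simplex in $\mathbb R^k$ has $\Pr[U\ge y]=(1-\sum_i(y_i)_+)_+^{k-1}$. Writing $j_B=|B|-1\ge\ell$, we get $p(w)=\mathbb Ef(S,w)$, where
$$f(s,w)=\prod_B\Big(1-\frac{\alpha_B(s,w)}s\Big)_+^{j_B},\qquad\alpha_B(s,w)=\frac1{|B|}\sum_{i\in B}(s+w_i)_+.$$
We claim that for $\ell+t\le s\le2\ell$,
$$f(s-t,w+t\mathbf 1)\ \ge\ f(s,w)-et\big(f(s,w)+e^{-\ell}\big).\tag{4}$$
We may assume $f(s,w)=e^{-y}>0$. Put $x_B=\alpha_B(s,w)/s\in[0,1)$. Then $\sum_Bj_Bx_B\le y$. Each factor of $f$ is at least $e^{-y}$, so $1/(1-x_B)\le e^{y/\ell}$.

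Now $\alpha_B(s-t,w+t\mathbf 1)=\alpha_B(s,w)$, and dividing it by $s-t$ gives at most $x_B+tx_B/\ell$. Using $\prod_i(1-z_i)_+\ge1-\sum_iz_i$ for $z_i\ge0$, we obtain
$$\frac{f(s-t,w+t\mathbf 1)}{f(s,w)}\ \ge\ \prod_B\Big(1-\frac{tx_B}{\ell(1-x_B)}\Big)_+^{j_B}\ \ge\ 1-t\,\frac y\ell\,e^{y/\ell}.$$
The loss is thus at most $t\psi(y)$, with $\psi(y)=(y/\ell)e^{y/\ell-y}$. For $y\le\ell$ we have $\psi(y)\le e\cdot e^{-y}$. For $y\ge\ell\ge2$ the function $\psi$ is nonincreasing, so $\psi(y)\le e\cdot e^{-\ell}$. This proves (4).

The density of $S$ at $s-t$ is $e^{-t}$ times its density at $s$. Also $\Pr[S<\ell+t]=(e^t-1)/(e^\ell-1)\le2te^{-\ell}$. Integrating (4) gives
$$p(w+t\mathbf 1)\ \ge\ e^{-t}\Big(p(w)-2te^{-\ell}-et\big(p(w)+e^{-\ell}\big)\Big)\ \ge\ p(w)-5t\big(p(w)+e^{-\ell}\big).\qquad\square$$

## C Proofs for Section 4

We prove Theorems 1 and 2 together. Let $Q$ be $P_{n,L}$ or $I_n$, and put $L=n$ in the second case. In both cases $0$, the $e_i$ and $x_L$ are vertices, and $C_0$ is the negative orthant. The vector $-\mathbf 1$ is a certificate of $0$, with range $L$.

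Proposition 1 gives $R_{\rm all}=\Theta(\log n)$, and it places the other two regrets between $\Omega(\log n)$ and $n$.

### C.1 Upper Bounds

*The nonzero vertices of $P_{n,L}$.* The vector $a_j=2(e_j-\frac1n\mathbf 1)$ is a certificate of $e_j$. The vector $\frac2L\mathbf 1$ is a certificate of $x_L$, with range $2$. With iid standard exponential variables, put
$$Z'=\sum_{j=1}^nE_ja_j+E_0\,\tfrac2L\mathbf 1.$$
These certificates span $\mathbb R^n$, so $Z'$ is a log-concave noise. It protects every nonzero vertex at rate $1$.

The sum over $j$ has mean zero and coordinates $2(E_j-\bar E)$, where $\bar E$ is the average of $E_1,\dots,E_n$. It is orthogonal to $x_L$, so its width is $2(\mathbb E\max_jE_j-1)\le2\log n$. Hence $G(Z')\le2\log n+2$. Adding an independent $-E\mathbf 1$ protects $0$, and Lemma 1 gives $R_{\rm lc}(P_{n,L})\le2\log n+2+L$.

*The nonzero vertices of $I_n$.* Let $X_0,\dots,X_n$ be iid standard Laplace variables, and put $Z'_i=X_i-X_{i-1}$. This noise adds $X_j-X_{i-1}$ to the interval $[i,j]$, so $G(Z')\le2\,\mathbb E\max_i|X_i|=O(\log n)$.

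Raising $X_j$ by $t$ and lowering $X_{i-1}$ by $t$ raises the score of $[i,j]$ by $2t$, and that of every other vertex by at most $t$. This move therefore adds $t$ times a certificate of $[i,j]$ to $Z'$. It changes the density of $X$ by a factor of at most $e^{2t}$. Taking $t=\|d\|$ shows that $Z'$ protects $[i,j]$ at rate $2$.

*The vertex $0$.* Put $\ell=\lceil2+\log(4n^2L)\rceil$. If $\ell\ge n$, the bound $R_{\rm add}\le n\le\ell$ suffices. Otherwise take $Y$ from Lemma 3, with the following blocks.

- On $P_{n,L}$, use one block. Then $\langle Y,x_L\rangle=0$ and $G(Y)\le2\ell$.
- On $I_n$, use consecutive blocks with between $\ell+1$ and $2\ell+1$ elements. An interval covers at most two blocks partially, so $G(Y)\le8\ell^2$.

In both cases $\|Y\|\le\|Y\|_1\le4\ell n\le b:=4n^2$.

If $\|d\|=t$, then $d\le t\mathbf 1$, so $p(w+d)\ge p(w+t\mathbf 1)$. If $p(w)>0$, then $r(w)\le b$, and Lemma 3 gives (2) with $\lambda=5$ and $\delta=e^{1-\ell}$. If $p(w)=0$, then (2) is trivial.

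Lemma 2, with $a=-\mathbf 1$, now supplies a jump $J$ of width $e^{2-\ell}\cdot4n^2L\le1$ such that $Y+J$ protects $0$ at rate $6$. Applying Lemma 1 to the independent sum $Z'+Y+J$ gives
$$R_{\rm add}(P_{n,L})=O(\log(nL)),\qquad R_{\rm add}(I_n)=O(\log^2n).$$

### C.2 Lower Bounds

Let $M_Z$ be private with worst-case regret $R<\infty$. By Proposition 1, $R=\Omega(\log n)$. Let $W=\langle Z,x_L\rangle$ be the noise on the bundle.

*Step 1: the tails of $W$.* For $t>0$ we test three score vectors.

- At $-t\mathbf 1$, every output other than $0$ has regret at least $t$. Hence $\Pr[Z\le t\mathbf 1]\ge1-R/t$.
- At $t(e_1-e_2)$, every output other than $e_1$ has regret at least $t$, and $x_L$ has score $0$. Hence $\Pr[W\le t+Z_1]\ge1-R/t$.
- At $\frac tL\mathbf 1$ on $P_{n,L}$, or at $\frac t2(e_1+e_n)$ on $I_n$, the vertex $x_L$ has score $t$ and all others have score at most $t/2$. If $W<-t$, then $x_L$ loses to $0$. Hence $\Pr[W<-t]\le2R/t$.

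Put $\beta=\Pr[\sum_iZ_i<-24Rn]=\Pr[W<-24RL]$. The third test gives $\beta\le1/L$.

If $Z$ is log-concave, so is the distribution function $F$ of $W$. The first two tests at $t=6R$ give $F(12R)\ge\frac12$, and the third gives $F(-12R)\le\frac16$. Either $F(-12R)=0$, or the concave function $\log F$ has slope at least $1/(24R)$ to the left of $-12R$. In both cases $\beta\le\frac16e^{1/2-L}\le e^{-L}$.

*Step 2: many ways to abstain.* Let $k=\lfloor n/2\rfloor\ge n/3$. For $\sigma\in\{\pm1\}^k$ put $s_\sigma=(\sigma_1,-\sigma_1,\dots,\sigma_k,-\sigma_k)$, followed by a zero if $n$ is odd. On both polytopes $\|s_\sigma\|\le4$.

Put $u=104R$ and $A_\sigma=\{z:z\le2R\mathbf 1-us_\sigma\}$. Up to ties, the mechanism abstains at $-2R\mathbf 1+us_\sigma$ exactly when $Z\in A_\sigma$. It abstains at $-2R\mathbf 1$ with probability at least $\frac12$, so (1) gives
$$\Pr[Z\in A_\sigma]\ \ge\ \tfrac12e^{-4u-1}\qquad\text{for every }\sigma.\tag{5}$$

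*Step 3: counting.* Fix a point $z$ that lies in some $A_\sigma$. Call one of the $k$ pairs of coordinates *free* if both its entries are at most $2R-u$, and let $\varphi$ be the number of free pairs. Two sign vectors whose sets contain $z$ can differ only on free pairs, so $z$ lies in at most $2^\varphi$ of the sets.

Every pair sums to at most $4R$, a free pair sums to at most $4R-2u$, and an unpaired entry is at most $2R$. Thus $\sum_iz_i\le2Rn-2u\varphi$. If $\sum_iz_i\ge-24Rn$, this forces $\varphi\le n/8$, and so $2^{\varphi-k}\le2^{-n/5}$. Averaging (5) over $\sigma$ yields
$$\tfrac12e^{-416R-1}\ \le\ 2^{-n/5}+\beta.$$

Since $R$ is bounded below by a positive constant, it follows that $R=\Omega(\min\{n,\log(1/\beta)\})$. By Step 1 this is $\Omega(\min\{n,\log L\})$ for every noise and $\Omega(\min\{n,L\})$ for log-concave noise. Together with $R=\Omega(\log n)$, these are the lower bounds of Theorems 1 and 2. □

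## D Proofs for Section 5

### D.1 The Square-Root Law

*Proof of Theorem 3(a).* Choose coordinates in which $|d|\le\|d\|\le\sqrt m\,|d|$, and let $g$ be a standard Gaussian vector. The Euclidean diameter of $Q$ is at most $\sqrt m$, so $G(g)\le\sqrt{2m\log N}$. Put
$$b=4m,\qquad\delta=\frac1{eNb\,\kappa(Q)},\qquad\ell=2\log(\sqrt2/\delta).$$
Then $\mathbb E\|g\|\le b$ and $\ell\ge1$. Since $N>m$, also $\ell=O(\log(N\kappa(Q)))$.

Fix a vertex $v$. Write $p=p(w)=\Pr[w+g\in C_v]$, and let $\mu$ be the mean of $g$ conditioned on this event. A change of measure and Jensen's inequality give
$$p(w+d)\ \ge\ p\,e^{\langle\mu,d\rangle-|d|^2/2}.$$
Taking $d=\mu$ shows that $|\mu|\le\sqrt{2\log(1/p)}$. Hence, for $t=\|d\|\le1$,
$$p(w+d)\ \ge\ p-tp\big(\sqrt{2\log(1/p)}+\tfrac12\big).\tag{6}$$

Next, $\mathbb Ee^{|g|/(2\sqrt m)}\le e^{1/4}\,\mathbb Ee^{|g|^2/(4m)}\le2$. Markov's inequality gives $p\le\Pr[\|g\|\ge r(w)]\le2e^{-2r(w)/b}$. We distinguish whether $p\ge e^{-\ell}$, and use that $p\log(1/p)$ increases on $(0,1/e)$, to get
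$$p\sqrt{\log(1/p)}\ \le\ \sqrt\ell\,\big(p+e^{-\ell/2}\sqrt p\big)\ \le\ \sqrt\ell\,\big(p+\delta e^{-r(w)/b}\big).$$
With (6), this is hypothesis (2) for $\lambda=\sqrt{2\ell}+\frac12$.

Lemma 2 gives independent jumps $J_v$, each of width at most $1/N$, such that $g+J_v$ protects $v$ at rate $\lambda+1$. Lemma 1, applied to $g+\sum_vJ_v$, gives $R_{\rm add}\le(\lambda+1)(\sqrt{2m\log N}+1)$.

On a 0/1 polytope, in its original coordinates, $\langle2v-\mathbf 1,v-x\rangle=\|v-x\|_1\in[1,m]$ for all vertices $x\ne v$. So $2v-\mathbf 1$ is a certificate of $v$, and $\kappa(Q)\le m<N$. □

*Proof of Theorem 3(b).* Put $n=m/2\ge4$, and let $\chi_1=\mathbf 1,\chi_2,\dots,\chi_n$ be the rows of a Hadamard matrix. Let $\mathsf H$ be the convex hull of the $e_i$ and the vectors $(\mathbf 1\pm\chi_j)/2$. This 0/1 polytope has $3n$ vertices, including $0$. Let $M_Z$ be private on $\mathsf H$ with worst-case regret $R<\infty$, and put $t=64R$.

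At $w=\pm\frac{2t}n\chi_2$, the vertex $(\mathbf 1\pm\chi_2)/2$ has score $t$, and every other vertex has score at most $t/2$. So it wins with probability at least $1-2R/t$. With probability at least $15/16$, the same draw of $Z$ makes it win for both signs.

The vertices $(\mathbf 1\pm\chi_j)/2$ with $j\ne2$ have score $0$ at both inputs. On this event, therefore, $|\langle Z,\chi_2\rangle|+|\langle Z,\chi_j\rangle|\le2t$ for all $j\ne2$. Parseval's identity gives $\sum_iZ_i^2\le4t^2$, so at most $n/16$ coordinates have $|Z_i|\ge u:=8t/\sqrt n$. Hence some $i$ satisfies $\Pr[|Z_i|<u]\ge(15/16)^2>7/8$.

Consider the score vectors $\pm ue_i-K\sum_{j\ne i}e_j$, which are at distance $2u$. As $K\to\infty$, the probability of the output $e_i$ tends to $\Pr[Z_i>\mp u]$. By (1),
$$\tfrac18\ \ge\ \Pr[Z_i>u]\ \ge\ e^{-2u-1}\Pr[Z_i>-u]\ \ge\ \tfrac78e^{-2u-1}.$$
Thus $2u\ge\log7-1>0$, and $R=\Omega(\sqrt n)$.

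Now take $Q=P_{n,n}\times\mathsf H$, which has $3n(n+2)\le2m^2$ vertices. Setting the scores of one factor to zero turns a private noise on $Q$ into a private noise on the other factor, with no larger regret. That noise is a marginal, so it is log-concave if the original one is. Hence $R_{\rm add}(Q)\ge R_{\rm add}(\mathsf H)$ and $R_{\rm lc}(Q)\ge R_{\rm lc}(P_{n,n})$. Theorem 1 and Proposition 1 complete the proof. □

### D.2 The Simplex

*Proof of Theorem 4.* Subtracting the common mean changes no output, so center both $Z$ and $Z^*$. For nonempty $A\subseteq[n]$ put $\Phi_A(w)=\mathbb E\max_{i\in A}(w_i+Z_i)$, and define $\Phi_A^*$ in the same way from $Z^*$. The partial derivative $\partial_j\Phi_A(w)$ is the probability $p_{j,A}(w)$ that $j$ wins among $A$. It is continuous because $Z$ has a density.

Sending the scores outside $A$ to $-\infty$ shows that $p_{j,A}(w-\Delta e_j)\ge e^{-\varepsilon}p_{j,A}(w)$. We claim that for $|A|\ge2$ and $j\in A$,
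$$\Phi_A(w)-\Phi_{A\setminus j}(w)\ =\ \int_0^\infty p_{j,A}(w-te_j)\,dt\ \ge\ \frac{\partial_j\Phi_A(w)}\lambda.\tag{7}$$
Both sides of the equality are the expected positive part of the lead of $j$ over the rest of $A$. The integrand is nonincreasing, so the integral is at least
$$p_{j,A}(w)\,\Delta\sum_{k\ge1}e^{-k\varepsilon}=\frac{\Delta\,p_{j,A}(w)}{e^\varepsilon-1}.$$
If $Z$ is log-concave, the logarithm of the integrand is concave and falls by at most $\varepsilon$ on each interval of length $\Delta$. Its slope is then everywhere at least $-\varepsilon/\Delta$, which gives (7) with $\lambda=\varepsilon/\Delta$.

For $Z^*$, (7) is an equality whenever $w_j\le\max_{i\in A\setminus j}w_i$. In that case the exponential variable of $j$ must exceed a nonnegative threshold, and its overshoot has mean $1/\lambda$.

We prove $D_A:=\Phi_A-\Phi^*_A\ge0$ by induction on $|A|$. For singletons $D_A=0$. For $|A|\ge2$, subtracting the equality for $Z^*$ from (7) and using the induction hypothesis gives
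$$\partial_jD_A\ \le\ \lambda(D_A-D_{A\setminus j})\ \le\ \lambda D_A\qquad\text{whenever }w_j\le\max_{i\in A\setminus j}w_i.\tag{8}$$
If $w$ is constant on $A$, then (8) holds for every $j\in A$. The left sides sum to zero, because winning probabilities sum to one. So $D_A(w)\ge0$.

For general $w$, fix a largest coordinate in $A$ and raise the others to its level, one at a time. While $w_j$ is being raised, $e^{-\lambda w_j}D_A$ is nonincreasing by (8). Since $D_A$ is nonnegative at the end of the last stage, it is nonnegative at the start of every stage. Taking $A=[n]$ proves the first assertion.

Finally, let $j$ be the unique largest coordinate of $w$. For each draw of $Z$, the function $t\mapsto\max_i(tw_i+Z_i)-tw_j$ is piecewise linear and tends to $Z_j$. Its derivative is $-1/t$ times the regret of that draw at $tw$. By Tonelli's theorem,
$$\int_1^\infty\operatorname{Regret}(M_Z,tw)\,\frac{dt}t=\Phi_{[n]}(w)-w_j.$$
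The same identity holds for $Z^*$, so the second assertion follows from the first. □
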